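# The Worst-Case Cost of an Additional Stage in Robust Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Q-learning estimates recursively defined projections of treatment contrasts onto linear working models, which need not be correct. We determine how the worst-case sample size for the first-stage projection grows with the number of stages. We assume known treatment probabilities in $[p,1-p]$, bounded outcomes and projections, and leverage at most $L$. For large $L$ the growth is exponential, with base
$$\frac1p-\frac{\pi^2+o(1)}{p(1-p)(\log_{1/p}L)^2}\qquad(L\to\infty).$$
Robust Q-learning attains this expansion, and no estimator improves on it, even with one tailoring variable per stage. Stratified working models are exponentially cheaper. Under 1:1 randomization, the base for two equal strata is exactly $\lambda^2$, where $\lambda$ solves $\mathbb E|\sum_{j\ge1}\pm\lambda^{-j}|=1$. The supremum of the base over all stratifications has an exact variational formula and is below $1.85$, whereas the base for general linear models tends to $2$.

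## 1. Introduction

A dynamic treatment regime chooses each of a patient's treatments from the history available at the time. The best regime is determined by the blip functions, the stage-specific treatment contrasts when later decisions are optimal (Murphy, 2003; Robins, 2004). Q-learning estimates them by backward regression, so each stage inherits the errors of the later ones.

The robust Q-learning method of Ertefaie et al. (2021) removes the main effects from these regressions by the transformation of Robinson (1988). It does not require correct blip models either. Its targets are projections, and their Theorem 1 gives root-$n$ normal limits for two stages. Those authors observe that misspecification harms standard Q-learning more as stages are added. This raises the question of how many stages the robust method can support.

Exponential dependence on the number $T$ of stages is known in related problems. Approximate dynamic programming can diverge (Baird, 1995). Harutyunyan et al. (2016) study returns corrected by fitted Q-functions, which resemble the pseudo-outcomes used here, and prove convergence when distant corrections are sufficiently damped. The generalization bounds of Murphy (2005) contain factors exponential in $T$. The efficiency bounds of Kallus and Uehara (2020) for non-Markov problems involve cumulative inverse probability weights, whose second moment can be $p^{-T}$ when treatment probabilities are at least $p$.

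The closest upper bound is due to Lewis and Syrgkanis (2021, Theorem 3). For a related recursive estimator, their error bound grows exponentially when a constant formed from cross-stage covariances exceeds one. Wang et al. (2021) prove exponential lower bounds for policy evaluation with well-conditioned linear features, using separately sampled transitions. Jia et al. (2024) obtain lower bounds from complete trajectories by means of state aggregation. These results do not identify the base of the exponential for a projection of a blip function.

In this paper we find that base in three settings, with matching upper and lower bounds.

- For general linear working models, it approaches the inverse-weighting value $1/p$ as the leverage bound grows. We obtain the leading correction with its exact constant.
- For two equal strata under 1:1 randomization, we determine the minimax sample size up to a constant factor.
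- For arbitrary strata under 1:1 randomization, we determine the supremum of the base, which is strictly below $2$.

The upper bounds are attained by robust Q-learning and need no margin condition. The lower bounds apply to every estimator of the projection. The same bases govern the method's worst-case variance under correct specification and its sensitivity to misspecification.

Several tools are borrowed. The sharp upper bound uses a test function for a martingale, in the manner of Burkholder (1984). The form $\pi^2/\log^2L$, and the sine profile behind it, are familiar from fronts with a cutoff (Brunet and Derrida, 1997). The construction with many strata uses a positivity argument of the kind found in Einsiedler et al. (2003), and resembles catalytic majorization (Aubrun and Nechita, 2008).

## 2. Notation and Formulation

We observe $n$ independent copies of $(X_1,A_1,\dots,X_T,A_T,Y)$, where $T\ge2$ and $A_t\in\{0,1\}$. The history at stage $t$ is $H_t=(X_1,A_1,\dots,X_t)$. The treatment probability $\mu_t=P(A_t=1\mid H_t)$ is known.

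The tailoring vector $S_t$ is a known function of $H_t$. Its span is the working model, and it contains the constants. A *problem* is a law for the data together with these known functions.

Put $Q_T=\mathbb E(Y\mid H_T,A_T)$ and $Q_t=\mathbb E\{\max_aQ_{t+1}(H_{t+1},a)\mid H_t,A_t\}$. The true blips are $\Delta_t=Q_t(H_t,1)-Q_t(H_t,0)$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\alpha$ for the $L^\alpha(P)$ norm, and $\mathbb P_n$ for the sample mean. The variables $\epsilon,\epsilon_1,\epsilon_2,\dots$ are fair signs, independent of each other and of everything else. Positive constants $c,C$ may change from line to line. They never depend on $T$, $n$ or the accuracy $\delta$.

## 3. A Many-Stage Formulation of Robust Q-learning

For coefficient vectors $b=(b_1,\dots,b_T)$, define the pseudo-outcome
$$\tilde Y_t(b)=Y+\sum_{k>t}\{(S_k^\top b_k)_+-A_kS_k^\top b_k\}.$$
With $V_t=\mathbb E\{\mu_t(1-\mu_t)S_tS_t^\top\}$, let
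$$\Psi_t(b)=\mathbb E\{(A_t-\mu_t)S_t\tilde Y_t(b)\}-V_tb_t. \tag{1}$$
When the $V_t$ are invertible, backward induction gives a unique solution $\beta^*$ of $\Psi_1=\dots=\Psi_T=0$. For $T=2$ this is the target of Ertefaie et al. (2021).

The robust Q-learning estimator is computed for $t=T,\dots,1$ as
$$\hat\beta_t\in\arg\min_{b_t}\ \mathbb P_n\{\tilde Y_t(\hat\beta)-\nu_t(H_t)-(A_t-\mu_t)S_t^\top b_t\}^2. \tag{2}$$
The centering functions $\nu_t$ are fixed, or fitted on independent data and conditioned upon. We require only that $\|\nu_t\|_2\le2(T-t+1)$. Under the assumptions below, this allows both $\nu_t=0$ and the true conditional mean of $\tilde Y_t(\beta^*)$.

## 4. Sample size requirements and corresponding theory

### 4.1 Assumptions

Fix $p\in(0,1/2]$ and $L\ge2$. The following are imposed for every $t$.

**Assumption 1.** $|Y|\le1$ and $p\le\mu_t\le1-p$.

**Assumption 2.** $\mathbb E(S_tS_t^\top)=I$ and $|S_t|^2\le L$.

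**Assumption 3.** $|\beta_t^*|\le2$.

The first part of Assumption 2 is a normalization, since the fitted blips do not depend on the basis of the working model. It makes $|\hat\beta_t-\beta_t^*|$ the root mean squared distance between fitted and target blips. The second part bounds the leverage, and hence the dimension, by $L$. Assumption 3 holds automatically if the working models are correct, because $|\Delta_t|\le2$.

Let $\mathcal P(p,L)$ be the class of problems satisfying Assumptions 1–3. Let $\mathcal S(L)\subset\mathcal P(1/2,L)$ consist of the *stratified* problems, in which each working model is spanned by the indicators of a finite partition of the histories. For these problems, Assumption 2 says that each stratum has probability at least $1/L$.

We call $\Lambda>1$ **sufficient** for a class if there is a $C$ with the following property. For all $T$, all $0<\delta\le1$ and all $n\ge C\Lambda^T/\delta^2$, the estimator (2) satisfies
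$$P\big(\max_t|\hat\beta_t-\beta_t^*|\le\delta\big)\ge3/4$$
in every $T$-stage problem of the class.

We call $\Lambda>1$ **necessary** if there is a $c$ with the following property. For all $T$, all $0<\delta\le c$ and all $n\le c\Lambda^T/\delta^2$, every estimator $\check\beta_1$ satisfies
$$P(|\check\beta_1-\beta_1^*|\le\delta)<3/4$$
in some $T$-stage problem of the class, even if it is given the law of $(H_T,A_T)$.

A necessary number cannot exceed a sufficient one.

### 4.2 Theoretical results

**Theorem 1.** *Fix $p\in(0,1/2]$. For all sufficiently large $L$, there are a necessary number $\Lambda_-$ and a sufficient number $\Lambda_+$ for $\mathcal P(p,L)$ such that, as $L\to\infty$,*
$$\Lambda_\pm=\frac1p-\frac{\pi^2+o(1)}{p(1-p)(\log_{1/p}L)^2}.$$
*Necessity already holds for working models with an intercept and one tailoring variable.*

Two further constants describe the stratified case. Let $\Lambda_{\rm b}=\lambda^2$, where $\lambda>1$ is the unique solution of
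$$\mathbb E\Big|\sum_{j\ge1}\lambda^{-j}\epsilon_j\Big|=1. \tag{3}$$
Also let
$$\Lambda_{\rm s}=\inf_{\alpha\ge1}K_\alpha^2,\qquad K_\alpha=\sup\Big\{\frac{\|\xi+\epsilon\|_\alpha}{\|\xi\|_\alpha}:\ \xi\text{ finitely valued},\ \mathbb E\xi=1\Big\}. \tag{4}$$

**Theorem 2.** *We have $3/2\le\Lambda_{\rm b}\le\Lambda_{\rm s}<1.85$. Moreover:*

*(a) $\Lambda_{\rm b}$ is both necessary and sufficient for $\mathcal S(2)$.*

*(b) $\Lambda_{\rm s}$ is sufficient for $\mathcal S(L)$, for every $L$. Each $\Lambda\in(1,\Lambda_{\rm s})$ is necessary for $\mathcal S(L)$ once $L$ is large enough.*

Numerically, $\Lambda_{\rm b}\approx1.67$ and $\Lambda_{\rm s}\approx1.71$. These approximations are not used in the proofs.

All the lower bounds use binary outcomes and satisfy $S_t^\top\beta_t^*\ge1/(4T)$ for $t\ge2$. They therefore do not rely on the non-regularity caused by treatment ties.

**Corollary 1.** *Take one of these classes, with a necessary number $\Lambda_-$ and a sufficient number $\Lambda_+$ supplied by Theorem 1 or 2.*

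*(a) For each $T$, the class contains a problem whose true blips are all positive constants and which has the following property. For some unit vector $u$ and any fixed centering functions, $\sqrt n\,u^\top(\hat\beta_1-\beta_1^*)$ has a normal limit with variance at least $c\Lambda_-^T$.*

*(b) If every $\Delta_t$ is within $L^2$ distance $\delta$ of its working model, then*
$$\|S_1^\top\beta_1^*-\Delta_1\|_2\le C\Lambda_+^{T/2}\delta.$$
*Conversely, for all large $T$ the class contains a problem in which every $\Delta_t$ is uniformly within $C\Lambda_-^{-T/2}$ of a constant and $\Delta_1\ge c$, yet $P(S_1^\top\beta_1^*<0)\ge c$.*

In the last problem, the first treatment benefits every patient and the working models are almost exact. The limiting rule nevertheless withholds that treatment from a fixed fraction of patients.

## 5. Least favorable designs

A design specifies the law of $(H_T,A_T)$ and the working models. Call a sequence of designs, one for each $T$, *amplifying with rate $\lambda>1$* if $\mu_t\equiv p$, Assumption 2 holds, and there are a function $G(H_T,A_T)$ and vectors $h_t$ such that
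$$p(1-p)h_t=\mathbb E\Big[(A_t-p)S_t\Big\{G+(1-p)\sum_{k>t}S_k^\top h_k\Big\}\Big], \tag{5}$$
$$|G|\le C,\qquad |h_t|\le C\lambda^{T-t},\qquad |h_1|\ge c\lambda^T. \tag{6}$$
As long as all later rules recommend treatment, adding $\tau G$ to the mean outcome moves $\beta_t^*$ by $\tau h_t$. Lemma 2 of the supplement deduces that $\lambda^2$ is necessary.

Write $\bar w=(1-p)/p$ and $a_t=(A_t-p)/\sqrt{p(1-p)}$. In the first two designs below, a fresh fair sign $Z_t$ is observed at each stage and $S_t=(1,R_t)^\top$. The variable $R_t$ has unit variance and changes sign when all the $Z$'s do. With $G=(A_T-p)R_T$, equation (5) is then solved by $h_t=(0,r_t)^\top$, where
$$r_T=1,\qquad r_t=\sum_{k>t}\rho_{tk}r_k\quad(t<T),\qquad \rho_{tk}=\sqrt{\bar w}\,\mathbb E(a_tR_tR_k). \tag{7}$$

### 5.1 A single tailoring score

Let $J=\lfloor\log_{1/p}L\rfloor$ be large, and put
$$\theta=\frac{\pi}{J+4},\qquad \eta=\frac{\theta^2(1+J^{-1/2})}{p(1-p)},\qquad \Lambda_0=\frac1p-\eta.$$
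Define $m_i=\sin(i\theta)$. Define $f=(f_0,\dots,f_{J-1})$, with positive entries, by
$$\Lambda_0m_{i+1}^2=m_i^2+\bar wf_i^2. \tag{8}$$
The score is
$$R_t=\sum_{i=0}^{J-1}\frac{f_i}{|f|}\,Z_{t-i}\prod_{l=0}^{i-1}\frac{m_l+\sqrt{\bar w}\,f_l\,a_{t-i+l}}{\sqrt{\Lambda_0}\,m_{l+1}}. \tag{9}$$
Variables $Z_s,a_s$ with $s\le0$ are independent baseline covariates, distributed like $Z_1,a_1$. The score is thus the same function of the last $J$ stages at every decision point.

### 5.2 Two equal strata

Take $p=1/2$. Let $g_1=1$ and $g_k=\mathbb E|\sum_{j<k}g_j\epsilon_j|$ for $k\ge2$. Set
$$R_k=\operatorname{sign}\Big(\sum_{j<k}g_ja_jR_j\Big), \tag{10}$$
with $R_k=Z_k$ when the sum is zero.

### 5.3 Many strata

For each $\lambda\in(1,\sqrt{\Lambda_{\rm s}})$, Section S3 constructs an amplifying design with rate $\lambda$. It is a finite, time-homogeneous controlled Markov chain. The strata are fixed groups of its states.

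## 6. Discussion

In the worst case, a linear working model of large leverage saves little over inverse probability weighting. Under 1:1 randomization, a stratified model saves an exponential factor however many strata it has.

Even two strata leave an exponential cost. Standard Q-learning with stratum-by-treatment means does not amplify errors in this way, because each of its steps is a maximum followed by an average (Gordon, 1995). Its limit may be biased, however, when the strata omit prognostic information.

Our results are worst-case statements for known treatment probabilities, and the constants multiplying $\Lambda^T$ may depend on $L$. The minimax lower bounds concern the projection target when misspecification is allowed. If the blips are known to be linear, Corollary 1(a) still applies to robust Q-learning, but we make no claim about other estimators.

---

# Supplementary material

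## S1. General lemmas

Fix a stage $t$, a vector $x_t$, and functions $D_k=D_k(S_k)\in[0,1]$. Define recursively
$$\phi_k=S_k^\top x_k,\qquad M_k=\sum_{j=t}^k(A_j-\mu_j)\phi_j,\qquad V_kx_k=\mathbb E\{(D_k-\mu_k)M_{k-1}S_k\}\quad(k>t). \tag{S1}$$
Then $(M_k)$ is a mean-zero martingale. For any vectors $e_t,\dots,e_T$, interchanging the order of summation gives
$$x_t^\top V_te_t=\sum_{j\ge t}x_j^\top\Big[V_je_j-\mathbb E\Big\{(A_j-\mu_j)S_j\sum_{k>j}(D_k-\mu_k)S_k^\top e_k\Big\}\Big]. \tag{S2}$$

**Lemma 1.** *Let $\Lambda>1$. Suppose that, throughout a subclass of $\mathcal P(p,L)$, every recursion (S1) with $|x_t|=1$ satisfies $|x_k|\le C\Lambda^{(k-t)/2}$. Then there is a constant $C_1$ such that, for every $b$ and $t$,*
$$|b_t-\beta_t^*|\le C_1\sum_{k\ge t}\Lambda^{(k-t)/2}|\Psi_k(b)|. \tag{S3}$$
*Moreover, $\Lambda$ is sufficient for the subclass.*

*Proof.* Put $e_k=b_k-\beta_k^*$. Choose $D_k\in[0,1]$ so that $(S_k^\top b_k)_+-(S_k^\top\beta_k^*)_+=D_kS_k^\top e_k$. The bracket in (S2) then equals $-\Psi_j(b)$. If $e_t\ne0$, take $x_t=e_t/|e_t|$. Since $V_t\succeq p(1-p)I$, this gives (S3).

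The normal equations of (2) are $\Psi_{nk}(\hat\beta)=0$, where
$$\Psi_{nk}(b)=\mathbb P_n\big[(A_k-\mu_k)S_k\{\tilde Y_k(b)-\nu_k-(A_k-\mu_k)S_k^\top b_k\}\big]$$
has mean $\Psi_k(b)$. Let $\zeta_k$ be the supremum of $|\Psi_{nk}(b)-\Psi_k(b)|$ over $\max_j|b_j|\le3$.

There are at most $L$ coordinates. In each, the summand consists of a term free of $b$, with $L^2$ norm at most $C(T-k+1)$, and $T-k+1$ further terms. Each further term is a $\sqrt L$-Lipschitz function of a single $S_j^\top b_j$ that vanishes at zero. Symmetrization and the Rademacher contraction inequality, applied term by term, give $\mathbb E\zeta_k\le C(T-k+1)/\sqrt n$.

Since $\Lambda>1$, the variable $\zeta=C_1\sum_k\Lambda^{k/2}\zeta_k$ has mean at most $C\Lambda^{T/2}/\sqrt n$. Hence $\zeta\le\delta/3$ with probability at least $3/4$ when $n\ge C\Lambda^T/\delta^2$.

On this event, argue by backward induction with $e_k=\hat\beta_k-\beta_k^*$. Suppose that $|e_k|\le\delta\le1$ for $k>t$. Then $|\Psi_k(\hat\beta)|\le\zeta_k$ for $k>t$. Because $\Psi_{nt}-\Psi_t$ is affine in $b_t$,
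$$|\Psi_t(\hat\beta)|\le\zeta_t(1+|\hat\beta_t|/3)\le\zeta_t(2+|e_t|).$$
Now (S3) gives $|e_t|\le(\delta/3)(2+|e_t|)$, so $|e_t|\le\delta$. $\square$

**Lemma 2.** *If amplifying designs with rate $\lambda$ exist, then $\lambda^2$ is necessary for the problems in $\mathcal P(p,L)$ that have these designs.*

*Proof.* Set $\tau=2\delta/|h_1|\le C\delta\lambda^{-T}$. Let $\omega_1=\delta/2$, and let $\omega_t=1/(4T)+\tau\sqrt L\,|h_t|$ for $t\ge2$. For $s\in\{-1,0,1\}$, define $P_s$ by taking $Y\in\{-1,1\}$ with
$$\mathbb E(Y\mid H_T,A_T)=\sum_t\omega_t(A_t-p)+s\tau G. \tag{S4}$$
By (6), this mean is at most $1/4+C\delta$ in absolute value, and so at most $1/2$ when $\delta\le c$.

We claim that
$$S_t^\top\beta_t^*=\omega_t+s\tau S_t^\top h_t. \tag{S5}$$
Suppose this holds at the stages $k>t$. Then $S_k^\top\beta_k^*\ge1/(4T)$ at those stages, so
$$\tilde Y_t(\beta^*)=Y+\sum_{k>t}(1-A_k)(\omega_k+s\tau S_k^\top h_k).$$
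By (5), $\mathbb E\{(A_t-p)S_t\tilde Y_t(\beta^*)\}=p(1-p)(\omega_t\mathbb ES_t+s\tau h_t)$. The working model contains the constants, so $S_t^\top\mathbb ES_t=1$. This proves (S5), and Assumption 3 follows for small $c$.

The first-stage targets under $P_1$ and $P_{-1}$ are $4\delta$ apart. The Kullback–Leibler divergence between these laws is at most their chi-squared divergence, which is at most $\frac{16}3\tau^2\mathbb EG^2$. If $n\le c\lambda^{2T}/\delta^2$, Pinsker's inequality makes the total variation distance between the samples less than $1/2$. The two success probabilities of any estimator then sum to less than $3/2$. $\square$

## S2. Proof of Theorem 1

### Sufficiency

Fix $\gamma\in(0,1)$. In this part, logarithms have base $1/p$, $\ell=\log L$ is large, and constants depend only on $(p,\gamma)$.

Take (S1) with $|x_t|=1$, and put $v_k=\mathbb EM_k^2$. We have $0<v_t\le1/4$ and $p(1-p)|x_k|^2\le v_k$. By Lemma 1, it is enough to bound $v_k/v_t$. For $k>t$ define
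$$\eta_k=1/p-v_k/v_{k-1}.$$

*Step 1: a single stage.* Fix $k>t$. Let $q=\mu_k$ if $\phi_kM_{k-1}\ge0$, and $q=1-\mu_k$ otherwise. Put
$$w=\frac{1-q}q,\qquad x=\frac{|M_{k-1}|}{\sqrt{v_{k-1}}},\qquad f=\frac{q|\phi_k|}{\sqrt{v_{k-1}}},\qquad u=x-f.$$
Thus $\mathbb Ex^2=1$ and $1/\bar w\le w\le\bar w$. Given $H_k$, the variable $U=|M_k|/\sqrt{v_{k-1}}$ equals $x+wf=x/q-wu$ with probability $q$, and equals $|u|$ otherwise. It follows that $\eta_k=\bar w-\mathbb E(wf^2)$.

Multiplying the last equation of (S1) by $x_k^\top$ and using $D_k\in[0,1]$ gives $\mathbb E(wf^2)\le\mathbb E(wfx)$. Expanding $u^2$ therefore yields
$$\mathbb E\{(\bar w-w)x^2\}+\mathbb E(wu^2)\le\eta_k. \tag{S6}$$
In particular, $0\le\eta_k\le\bar w$.

By Assumption 2,
$$\phi_k^2\le L\,\mathbb E\phi_k^2\le\frac{L(v_k-v_{k-1})}{p(1-p)}\le\frac{Lv_{k-1}}{p^2},$$
so $f^2\le L/p^2$. Put $y=\log x^2$. If $y>\ell+4$, then $x\ge2f$ and hence $x\le2u$. If $y<-\log\ell$, then $x^2\le1/\ell$. Consequently,
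$$\mathbb E\big[x^2\,1\{y\notin[-\log\ell,\ell+4]\}\big]\le1/\ell+C\eta_k. \tag{S7}$$

*Step 2: a test function.* Let $\mathcal I=[-\log\ell,\ell+5]$, with midpoint $y_0$. Put $\vartheta=\gamma\pi/\ell$ and $\eta_0=\vartheta^2/\{p(1-p)\}$. Define
$$\psi(y)=-\frac{\vartheta}{1-p}\tan\{\vartheta(y-y_0)\}\qquad(y\in\mathcal I),$$
and extend $\psi$ continuously by a constant on each side. Because $\gamma<1$, the argument of the tangent stays away from $\pm\pi/2$. Thus $|\psi|\le C/\ell$, and $\psi$ is $C/\ell^2$-Lipschitz.

On $\mathcal I$ we have $\psi'/p+\bar w\psi^2=-\eta_0$. Integrating over $[y,y+1]$ shows that
$$B(y)=\{\psi(y+1)-\psi(y)\}/p+\bar w\,\psi(y+1)^2$$
is at most $-\eta_0+C/\ell^3$ for $y\in[-\log\ell,\ell+4]$. Everywhere else it is at most $C/\ell^2$. By (S7),
$$\mathbb E\{x^2B(y)\}\le-\eta_0+C/\ell^3+C\eta_k/\ell^2. \tag{S8}$$

*Step 3: a telescoping inequality.* Define
$$z_k=\mathbb E\big[(M_k^2/v_k)\,\psi\{\log(M_k^2/v_k)\}\big],\qquad F(s)=s^2\psi(\log s^2-1).$$
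Then $|z_k|\le C/\ell$ and $z_{k-1}=\mathbb E\{x^2\psi(y)\}$. Since $v_k/v_{k-1}=1/p-\eta_k$ and $|\log(1/p-\eta_k)-1|\le C\eta_k$,
$$z_k/p\le\mathbb EF(U)+C\eta_k/\ell. \tag{S9}$$

We also have the pointwise bound
$$qF(x/q-wu)+(1-q)F(u)\le\Big(\frac{x^2}q-2wxu\Big)\psi(y+1)+\frac{Cu^2}\ell+\frac{C\{x|u|+(\bar w-w)x^2\}}{\ell^2}. \tag{S10}$$
If $|u|\ge x/2$, every term containing $\psi$ is $O(u^2/\ell)$, so (S10) holds. If $|u|<x/2$, it follows from $|F(u)|\le Cu^2/\ell$ and the two relations
$$q(x/q-wu)^2=x^2/q-2wxu+qw^2u^2,$$
$$\log\{(x/q-wu)^2\}-1=y+1+O\{(\bar w-w)+|u|/x\}.$$

The left side of (S10) is $\mathbb E\{F(U)\mid H_k\}$. On the right side, use
$$\frac1q=\frac1p-(\bar w-w),\qquad -2wxu\,\psi\le wu^2+\bar wx^2\psi^2,\qquad \frac{x|u|}{\ell^2}\le\frac{u^2}\ell+\frac{x^2}{\ell^3}.$$
Taking expectations and applying (S6), (S8) and (S9) gives
$$(z_k-z_{k-1})/p\le(1+C/\ell)\eta_k-\eta_0+C/\ell^3.$$

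Sum this over the stages. For large $\ell$ we obtain $\sum_{j=t+1}^k\eta_j\ge(k-t)\gamma\eta_0-1$, and therefore
$$\frac{v_k}{v_t}=\prod_{j=t+1}^k\Big(\frac1p-\eta_j\Big)\le e\,\big(p^{-1}e^{-p\gamma\eta_0}\big)^{k-t}.$$
Lemma 1 shows that $\Lambda_+=p^{-1}e^{-p\gamma\eta_0}$ is sufficient. Letting $\gamma\uparrow1$ slowly with $L$ gives the stated expansion.

### Necessity

Use the design of Section 5.1. For $i<J$ we have $m_i\le\frac54m_{i+1}$, because $m_i=\sin\{(J+4-i)\theta\}$ and $\sin s/s$ decreases on $(0,\pi]$. For large $J$ we have $\Lambda_0>25/16$, so (8) does define positive numbers $f_i$.

By (8), each factor of the product in (9) has second moment one. By Cauchy–Schwarz, its square is at most $1+\bar w=1/p$. The independent signs $Z_s$ make the summands of (9) orthogonal. Hence
$$\mathbb ER_t^2=1,\qquad R_t^2\le\sum_{i<J}p^{-i}\le L-1,$$
and Assumption 2 holds.

In $\mathbb E(a_tR_tR_{t+j})$, only summands sharing the same $Z_s$ contribute. Their common factors have second moment one, and the expectations of the remaining factors telescope. Thus $\rho_{t,t+j}=\rho_j$, where
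$$\rho_j=\frac{\bar w\,\Lambda_0^{-j/2}}{|f|^2}\sum_{i=0}^{J-1-j}\frac{f_i^2f_{i+j}}{m_{i+j}}.$$
This is positive for $1\le j<J$ and zero afterwards. Iterating (8) gives $m_k^2=\bar w\sum_{j=1}^k\Lambda_0^{-j}f_{k-j}^2$, and hence
$$\sum_j\rho_j\Lambda_0^{-j/2}=|f|^{-2}\sum_{i<J}f_im_i. \tag{S11}$$

We show that (S11) is at least one. Equivalently, we show that
$$\sum_{i<J}(m_i^2-f_i^2)\ge\sum_{i<J}(m_i-f_i)^2. \tag{S12}$$
The implied constants below depend only on $p$. By (8), the left side equals
$$\frac1{\bar w}\Big(\eta\sum_{i=1}^Jm_i^2-\frac{m_J^2}p\Big)=\frac{\theta^2(J+\sqrt J)}{2(1-p)^2}+O(\theta^2).$$

For the right side, put $d_i=m_{i+1}-m_i$ and $\bar f_i=m_i+d_i/(1-p)$. Then $|d_i|\le\theta$ and $\bar f_i\ge\frac38m_{i+1}$. Moreover,
$$\bar f_i^2-f_i^2=\frac{p\,d_i^2}{(1-p)^2}+\frac{\eta\,m_{i+1}^2}{\bar w}=O(\theta^2).$$
It follows that $f_i-m_i=d_i/(1-p)+O(\theta^2/m_{i+1})$. We also have
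$$\sum_{i<J}d_i^2=\frac{\theta^2J}2+O(\theta^2),\qquad\sum_{i<J}\frac1{m_{i+1}}=O\Big(\frac{\log J}\theta\Big),\qquad\sum_{i<J}\frac1{m_{i+1}^2}=O(\theta^{-2}).$$
The right side of (S12) is therefore $\theta^2J/\{2(1-p)^2\}+O(\theta^2\log J)$. This proves (S12) for large $J$.

Consequently, the positive root $\lambda$ of $\sum_j\rho_j\lambda^{-j}=1$ satisfies $\lambda^2\ge\Lambda_0$. By (7), the numbers $s_k=r_{T-k}/\lambda^k$ obey
$$s_0=1,\qquad s_k=\sum_{j=1}^k\rho_j\lambda^{-j}s_{k-j}.$$
They lie in $(0,1]$, and for $k\ge J$ each is a convex combination of earlier ones. So $s_k\ge\min_{j<J}s_j>0$ for all $k$, which proves (6).

Lemma 2 shows that $\Lambda_-=\lambda^2$ is necessary. Its expansion follows from $\Lambda_0\le\Lambda_-\le\Lambda_+$. $\square$

## S3. Proof of Theorem 2

Here $p=1/2$ and $a_k=2A_k-1$. In a stratified problem $D_k$ is constant on strata, so (S1) becomes
$$M_k-M_{k-1}=a_k\phi_k/2=a_k(2D_k-1)\,\mathbb E(M_{k-1}\mid S_k)\qquad(k>t). \tag{S13}$$

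### Part (a)

Suppose that the increments of a martingale started at zero are bounded by constants $c_j$. Then its $L^1$ norm is at most $\mathbb E|\sum_jc_j\epsilon_j|$. To see this, replace the increments by $c_j\epsilon_j$, starting from the last, and use convexity at each step. In particular, $\mathbb E|\sum_jc_j\epsilon_j|$ is nondecreasing in each $|c_j|$.

The left side of (3) is continuous in $\lambda$. It is strictly decreasing, since it remains nonincreasing after multiplication by $\lambda$. The $L^1$ norm of a Rademacher sum lies between $2^{-1/2}$ times its $L^2$ norm (Szarek, 1976) and its $L^2$ norm, which here is $(\lambda^2-1)^{-1/2}$. Thus (3) has a unique root $\lambda$, and $\Lambda_{\rm b}\ge3/2$.

*Sufficiency.* With two equal strata labelled $R_k=\pm1$, the equality $\mathbb EM_{k-1}=0$ gives $\mathbb E(M_{k-1}\mid S_k)=R_k\mathbb E(R_kM_{k-1})$. With one stratum this conditional mean is zero. In both cases, $|\phi_k|/2\le\mathbb E|M_{k-1}|$. Starting from $|\phi_t|/2\le1$, induction gives
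$$|\phi_k|/2\le\mathbb E\Big|\sum_{j=t}^{k-1}\lambda^{j-t}\epsilon_j\Big|\le\lambda^{k-t}.$$
Lemma 1 applies.

*Necessity.* In design (10), the variables $a_jR_j$ are independent fair signs. By (7), $r_t$ is the $(t,T)$ entry of $(I-\rho)^{-1}$, where $\rho=(\rho_{tk})$ is strictly upper triangular. It therefore equals $c_T$ in the forward recursion
$$c_t=1,\qquad c_k=\sum_{j=t}^{k-1}c_j\rho_{jk}=\mathbb E\Big(R_k\sum_{j=t}^{k-1}c_ja_jR_j\Big).$$
The preceding induction gives $|r_t|\le\lambda^{T-t}$. For $t=1$, definition (10) gives $c_k=g_k$, so $r_1=g_T$.

Put $s_k=\mathbb E|\sum_{j=1}^k\lambda^{-j}\epsilon_j|\in(0,1]$. Monotonicity and induction give $g_k\ge\lambda^{k-1}s_1\cdots s_{k-1}$. Since $1-s_k\le C\lambda^{-k}$, the infinite product is positive. Thus (6) holds, and Lemma 2 applies.

### Part (b): sufficiency and bounds on the constant

Let $f=\mathbb E(M_{k-1}\mid S_k)$. By approximation, (4) extends to bounded $\xi$. Apply it to $\xi=M_{k-1}/f$ in each stratum where $f\ne0$, and use $K_\alpha\ge1$ in the others. With (S13) and convexity, this gives
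$$\|M_k\|_\alpha\le\|M_{k-1}+\epsilon f\|_\alpha\le K_\alpha\|M_{k-1}\|_\alpha.$$
Since $|M_t|\le\sqrt L/2$ and $|\phi_k|\le2L\,\mathbb E|M_{k-1}|$, we obtain $|x_k|\le L^{3/2}K_\alpha^{k-t}$ for every $\alpha$. Hence $|x_k|\le L^{3/2}\Lambda_{\rm s}^{(k-t)/2}$.

Every number above $\Lambda_{\rm s}$ is therefore sufficient, and part (a) forces $\Lambda_{\rm s}\ge\Lambda_{\rm b}>1$. Lemma 1 now applies to $\Lambda_{\rm s}$ itself.

To bound $\Lambda_{\rm s}$ above, let $\Phi(x)=\mathbb E|x+\epsilon|^{3/2}$. Its power series on $[-1,1]$ is even with nonnegative coefficients, and $\Phi(1)=\sqrt2$. So $\Phi(x)\le1+0.42x^2$ on that interval. Also $\Phi(x)=|x|^{3/2}\Phi(1/x)$. For $x>0$ and $s=x^{-1/2}$, these facts give
$$\frac{\Phi(x)+1.2(x-1)}{x^{3/2}}\le\begin{cases}1+1.2s-0.78s^3,&s\le1,\\0.42+1.2s-0.2s^3,&s\ge1.\end{cases}$$
Both cubics stay below $1.58$ for $s\ge0$. For $x\le0$ we have $\Phi(x)\le1+|x|^{3/2}$. Thus, for all real $x$,
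$$\Phi(x)\le1.58|x|^{3/2}+1.2(1-x).$$
Taking expectations at $x=\xi$ gives $\Lambda_{\rm s}\le K_{3/2}^2\le1.58^{4/3}<1.85$.

### Part (b): necessity

Fix $\lambda\in(1,\sqrt{\Lambda_{\rm s}})$, and choose $\kappa>1$ with $\kappa^2\lambda<\sqrt{\Lambda_{\rm s}}$.

*Step 1: a positive combination of polynomials.* Represent a point mass at $\kappa^j$ by $z^j$, and ignore mass at zero. For a finitely valued $\xi$ with mean one, form two laws:

- the law of $|\xi+\epsilon|/\lambda$, rounded down to integer powers of $\kappa$;
- the law of $|\xi|$, rounded up to integer powers of $\kappa$.

Let $F_\xi(z)$ be the Laurent polynomial representing the first law minus the second. Also let $F_0(z)=\kappa/z-1$.

Call a Laurent polynomial positive at $0$ if its lowest coefficient is positive, and positive at $\infty$ if its highest coefficient is. At every $z\in[0,\infty]$, one of our polynomials is positive:

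- For $z<\kappa$, use $F_0$.
- For $z=\kappa^\alpha$ with $1\le\alpha<\infty$, we have $F_\xi(z)\ge(\kappa\lambda)^{-\alpha}\mathbb E|\xi+\epsilon|^\alpha-\kappa^\alpha\mathbb E|\xi|^\alpha$. This is positive for some $\xi$, because $K_\alpha>\kappa^2\lambda$.
- For $z=\infty$, use $\xi\equiv1$, noting that $2/\lambda>\kappa$.

If $F$ has lowest degree $i$ and highest degree $j$, put $\tilde F=z^{-i}(1+z)^{i-j}F$. This is continuous on $[0,\infty]$ and positive exactly where $F$ is. By compactness, there are $\xi_1,\dots,\xi_m$ such that, with $F_i=F_{\xi_i}$,
$$\sum_{i=0}^m(\tilde F_i)_+\tilde F_i>0\quad\text{on }[0,\infty].$$

Replace each $(\tilde F_i)_+$ by a sufficiently close Bernstein polynomial in $z/(1+z)$, and clear the powers of $1+z$. This gives Laurent polynomials $w_i$ with nonnegative coefficients such that $\sum_iw_iF_i$ is an ordinary polynomial, positive on $[0,\infty)$.

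By Pólya (1928), any such polynomial has nonnegative coefficients after multiplication by a high power of $1+z$. Absorb this power into the $w_i$. Since $F_0(\kappa)=0$, the polynomials $w_1,\dots,w_m$ are not all zero. Write $w_i=\sum_jw_{ij}z^j$, and rescale so that $\sum_{i\ge1}\sum_jw_{ij}=1$.

*Step 2: a self-reproducing law.* Draw $(i,j)$, with $i\ge1$, with probability $w_{ij}$. Draw $\xi_i$ and an independent fair sign $\sigma$. Put
$$R=(\sigma,i,j),\qquad M=\sigma\kappa^j\xi_i,\qquad f(R)=\mathbb E(M\mid R)=\sigma\kappa^j.$$

For $s\ge0$, apply the linear map $z^j\mapsto(\kappa^j-s)_+$ to $\sum_iw_iF_i$. The result is nonnegative, and the contribution of $w_0F_0$ is nonpositive. Undoing the rounding can only increase the other contributions. Therefore
$$\mathbb E\big(|M+\epsilon f(R)|/\lambda-s\big)_+\ge\mathbb E(|M|-s)_+\qquad(s\ge0).$$
Both $N=\{M+\epsilon f(R)\}/\lambda$ and $M$ are symmetric. It follows that $\mathbb E\varphi(N)\ge\mathbb E\varphi(M)$ for every convex $\varphi$.

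By Strassen (1965), this ordering implies that $N$ can be coupled with a copy $M'$ of $M$ so that $\mathbb E(N\mid M')=M'$. Generate $M'$ from $N$ by this coupling. Then generate $R'$ from $M'$ by the conditional law of $R$ given $M$.

Letting $a_t$ play the role of $\epsilon$, we obtain a stationary, finite controlled Markov chain $X_t=(M^{(t)},R_t)$ with
$$\mathbb E\{M^{(t)}+a_tf(R_t)\mid X_{t+1}\}=\lambda M^{(t+1)}. \tag{S14}$$
Use the values of $R_t$ as strata. Assumption 2 holds once $1/L$ is at most the smallest stratum probability.

*Step 3: amplification.* For functions $U$ on the state space, define
$$\mathcal AU(X_t)=\mathbb E\{U(X_{t+1})\mid X_t\}+\mathbb E\{a_tU(X_{t+1})\mid R_t\}.$$
By (S14), $\mathbb E\{M^{(t)}\mathcal AU(X_t)\}=\lambda\,\mathbb E\{M^{(t)}U(X_t)\}$ for every $U$. Since $M$ is not identically zero, $\lambda$ is an eigenvalue of $\mathcal A$. Choose a real eigenvector $U$.

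Put $h(R_t)=\mathbb E\{a_tU(X_{t+1})\mid R_t\}$. This function is not identically zero, because a Markov matrix has no eigenvalue above one. Take
$$G=\tfrac12\mathbb E\{U(X_{T+1})\mid X_T,A_T\},\qquad S_t^\top h_t=\lambda^{T-t}h(R_t).$$
Backward induction, using $\mathcal AU=\lambda U$, gives
$$\mathbb E\Big(2G+\sum_{k\ge t}S_k^\top h_k\,\Big|\,H_t\Big)=\lambda^{T-t+1}U(X_t).$$
Hence $\mathbb E\{a_t(2G+\sum_{k>t}S_k^\top h_k)\mid R_t\}=S_t^\top h_t$, which is (5). Condition (6) is immediate, and Lemma 2 completes the proof. $\square$

## S4. Proof of Corollary 1

Each necessary number above equals $\lambda^2$ for an amplifying design with rate $\lambda$. We use the laws $P_s$ of (S4), with their $\delta$ fixed at a small constant.

*Part (a).* Under $P_0$ we have $\Delta_t=\omega_t>0$. The proof of Lemma 1 shows that $\hat\beta$ is consistent. Near $\beta^*$, every rule after the first recommends treatment. The maps $\Psi_k$ and $\Psi_{nk}$ are affine there, with slopes differing by $O_p(n^{-1/2})$. Hence
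$$\Psi_k(\hat\beta)=-\Psi_{nk}(\beta^*)+o_p(n^{-1/2}).$$

Apply (S2) with $t=1$, $D_k=1$ and $V_1x_1=u=h_1/|h_1|$. It gives
$$u^\top(\hat\beta_1-\beta_1^*)=\sum_kx_k^\top\Psi_{nk}(\beta^*)+o_p(n^{-1/2}),$$
so the limit is normal. The influence function is $M_TY$ plus a function of $(H_T,A_T)$. Since $\operatorname{var}(Y\mid H_T,A_T)\ge3/4$, its variance is at least $\frac34\mathbb EM_T^2$.

Now apply (S2) with $e_k=h_k$ and use (5). This gives $\mathbb E(M_TG)=|h_1|$. By (6) and Cauchy–Schwarz, $\mathbb EM_T^2\ge c\lambda^{2T}$.

*Part (b).* Backward induction gives
$$\mathbb E\Big[Y+\sum_{k>t}\{(\Delta_k)_+-A_k\Delta_k\}\,\Big|\,H_t,A_t\Big]=Q_t(H_t,A_t).$$
Thus (1) vanishes when each $S_k^\top b_k$ is replaced by $\Delta_k$. If $\|S_k^\top b_k-\Delta_k\|_2\le\delta$ for all $k$, then $|\Psi_t(b)|\le(T-t+1)\delta$. The upper bound follows from (S3).

For the converse, return to the fixed $\delta$ in (S4). Conditional expectations and maxima do not increase uniform distances. Under $P_{\pm1}$ we therefore have
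$$|\Delta_t-\omega_t|\le2\tau\sup|G|\le C\lambda^{-T}.$$
In particular, $\Delta_1\ge\delta/4$ for large $T$.

Assumption 2 gives $P(|S_1^\top h_1|\ge|h_1|/2)\ge3/(4L)$. For one of the signs $s=\pm1$, equation (S5) then yields $P_s(S_1^\top\beta_1^*\le-\delta/2)\ge3/(8L)$. $\square$
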